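# HIGHER-ORDER LP RELAXATIONS VS. BRANCHING FOR POLYNOMIAL PROGRAMMING ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a polynomial on a convex polytope with nonempty interior. We compare two ways of tightening the LP relaxation formed with products of the constraints: raising its order $\delta$, and branching at a fixed order. Fix the polytope and a bound on the degree. We prove that, for every objective, order $\delta$ gives the same bound as the worst cell of radius $\delta^{-1/2}$, up to a constant factor in the radius and an exponentially small term. Consequently, the LP relaxations converge finitely, geometrically, or at an exact rate $\delta^{-q}$ with $q\ge1$ rational. All these rates occur, and for rational data an algorithm determines which one applies.

**1. Introduction.** A classical way to bound a polynomial program from below is to multiply its constraints and linearize the products, as in the RLT procedure of Sherali and Adams (1990). Consider

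$$\mathbb P\to p^*:=\min_x\{g_0(x)\mid g_i(x)\ge0,\ i=1,\dots,m\},\tag{1.1}$$

where $g_1,\dots,g_m$ are affine and define a polytope $\mathbb K\subset\mathbb R^n$ with nonempty interior. Let $\rho_\delta$ be the bound obtained from products of at most $\delta$ constraints. Using a theorem of Handelman (1988), Lasserre (2002) proved that $\rho_\delta\uparrow p^*$. He also showed that the convergence is often not finite. In his Remark 3.2(b) he recommends, on numerical grounds, keeping $\delta$ fixed and branching, as in Sherali and Tuncbilek (1992).

In this paper we ask what is lost by following that advice. *On a given problem, can a high-order relaxation prove anything that a fixed-order relaxation on small cells cannot, and conversely?* The right cells turn out to be boxes in the coordinates $\sqrt{g_1},\dots,\sqrt{g_m}$. Let $\beta(h)$ be the worst bound given by the relaxation of fixed order $d\ge\deg g_0$ on a cell of radius $h$. We obtain the following.

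(a) For all large $\delta$,
$$\beta(C/\sqrt\delta)-\|g_0\|e^{-\delta/C}\ \le\ \rho_\delta\ \le\ \beta\big(1/(C\sqrt\delta)\big),$$
where $C$ depends on the constraints and on $d$, but not on $g_0$ (Theorem 2.1). The exponential term cannot be dropped in general.

(b) The error $p^*-\rho_\delta$ is eventually zero, or is $e^{-\Theta(\delta)}$, or is $\Theta(\delta^{-q})$ for a rational $q\ge1$ (Theorem 4.2). Every such $q$ occurs on a rectangle. In particular, logarithmic factors and irrational exponents never appear.

(c) For rational data, the case and the exponent are computable. So one can decide whether some LP relaxation is exact, a property for which Theorem 3.1(a) of Lasserre (2002) gives a necessary condition.

The earlier estimates that we know of are mostly upper bounds valid for all objectives. For the simplex and other polytopes, see Powers and Reznick (2001). For the rate $O(1/\delta)$ on the hypercube, see de Klerk and Laurent (2010), and for general semi-algebraic sets, Heijmans-Kuryatnikova et al. (2026). In the Bernstein basis, degree elevation and subdivision have been compared through their respective error and size bounds (Garloff 1986, Boudaoud et al. 2008). Such bounds do not relate the two values on one instance.

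Closer in spirit is the univariate work of Erdélyi and Szabados (1988), who relate the order of a certificate to zero-free regions of the polynomial. The shape of our cells is that of the step weights of Ditzian and Totik (1987). Exactness was characterized on the simplex by Castle et al. (2011), and our tests in §4.1 are in the spirit of their conditions. Burgdorf et al. (2012) gave a sufficient condition on polytopes by the method of pure states, which we also use. To our knowledge, (a)–(c) are new for objectives of arbitrary degree on arbitrary polytopes.

**2. The two families of bounds.** We assume that $g_1,\dots,g_m$ are nonconstant. Since $\mathbb K$ is bounded, we may rescale them by positive numbers so that $\sum_i g_i=1$. This changes no relaxation. Fix $d\ge\max(1,\deg g_0)$, and write $\|f\|:=\max_{\mathbb K}|f|$.

**2.1. LP relaxations.** For a nonempty polytope $\mathbb K'$, let $H_k(\mathbb K')$ be the convex cone generated by the products of at most $k$ affine functions that are nonnegative on $\mathbb K'$. By Farkas' lemma, products of the defining constraints of $\mathbb K'$ suffice. The cone grows when $\mathbb K'$ shrinks. For $k\ge d$, the dual of the LP relaxation of order $k$ is

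$$\rho_k(\mathbb K'):=\max\{\lambda\mid g_0-\lambda\in H_k(\mathbb K')\}.\tag{2.1}$$

We write $H_k:=H_k(\mathbb K)$, $H:=\bigcup_kH_k$ and $\rho_\delta:=\rho_\delta(\mathbb K)$. The notation $p\preceq q$ means that $q-p$ lies in a cone specified by the context. We often use the rule

$$\pm a\preceq A,\quad\pm b\preceq B\quad\Longrightarrow\quad\pm ab\preceq AB,\tag{2.2}$$

in which the orders of the cones add. It follows from $2(AB\pm ab)=(A+a)(B\pm b)+(A-a)(B\mp b)$. In particular, the maximum in (2.1) exists, and $\rho_d\ge-C\|g_0\|$ with $C$ independent of $g_0$.

**2.2. Branching.** For $z\in\mathbb K$ and $h>0$, define the *cell*

$$\mathbb K(z,h):=\Big\{x\ \Big|\ \big(\sqrt{g_i(z)}-h\big)_+^2\le g_i(x)\le\big(\sqrt{g_i(z)}+h\big)^2,\ i=1,\dots,m\Big\},\tag{2.3}$$

and put $\beta(h):=\inf_{z\in\mathbb K}\rho_d(\mathbb K(z,h))$. The function $\beta$ is nonincreasing, and $\rho_d\le\beta(h)\le p^*$. Any subdivision of $\mathbb K$ whose pieces fit in cells of radius $h$ yields a bound of at least $\beta(h)$.

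THEOREM 2.1. *There is a constant $C$, depending only on $g_1,\dots,g_m$ and $d$, such that for every $g_0$ of degree at most $d$ and every $\delta\ge C$,*

$$\beta(C/\sqrt\delta)-\|g_0\|e^{-\delta/C}\ \le\ \rho_\delta\ \le\ \beta\big(1/(C\sqrt\delta)\big).\tag{2.4}$$

*If $\mathbb K$ is a simplex and $m=n+1$, the exponential term can be omitted.*

The proof is given in §3.

REMARK 2.2. (i) The hyperplanes $g_i=(jh)^2$, $j\in\mathbb N$, cut $\mathbb K$ into $O(h^{-n})$ pieces, each contained in a cell of radius $h$. Hence $O(\delta^{n/2})$ linear programs of bounded size give a bound at least as good as $\rho_\delta$. The relaxation of order $\delta$ has $\Theta(\delta^n)$ moment variables.

(ii) The infimum over all cells excludes lucky branching points. In Example 2.4 of Lasserre (2002), $g_0=x^2-x$ on $[0,1]$, and one split at $1/2$ is exact. However, the order-two relaxation on $[1/2-w,1/2+w]$ has error $w^2$. It is this error that corresponds to $p^*-\rho_\delta=\Theta(1/\delta)$.

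**3. Comparison of the bounds.** In this section, $c$ and $C$ denote positive constants that depend only on $g_1,\dots,g_m$ and $d$. They may change from line to line. We use the error bound of Hoffman (1952): the distance from a point to a nonempty polyhedron, defined by a fixed linear system, is at most a constant times the largest violation.

**3.1. Local coordinates.** Given an integer $N\ge1$, let $y_i:=Ng_i$. For $a,b\in\mathbb R_+^m$, put

$$\Delta(a,b):=1+\max_i\big|\sqrt{a_i}-\sqrt{b_i}\big|,\qquad\xi_{a,i}:=\frac{y_i-a_i}{1+\sqrt{a_i}}.$$

Then $\Delta(a,a')\le\Delta(a,b)\Delta(b,a')$ and, with $\Delta=\Delta(a,b)$,

$$\frac{1+\sqrt{a_i}}{1+\sqrt{b_i}}\le\Delta,\qquad\frac{|a_i-b_i|}{1+\sqrt{b_i}}\le\Delta^2,\qquad\Delta\le2+2\max_i\frac{|a_i-b_i|}{1+\sqrt{b_i}}.\tag{3.1}$$

Let $\mathcal B_k(a)$ be the convex hull of the products of at most $k$ of the $\xi_{a,i}$ and of their negatives. By (3.1),

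$$\mathcal B_k(b)\subset\big(2\Delta(a,b)^2\big)^k\mathcal B_k(a).\tag{3.2}$$

Let $F$ be a nonempty face of $\mathbb K$, possibly $\mathbb K$ itself. Let $I=I(F)$ index the constraints that vanish on $F$, and let $\bar x_F$ be the barycenter of its vertices. Thus $g_j(\bar x_F)\ge c$ for $j\notin I$. Put $s:=\sum_{i\in I}y_i$.

The $y_i$, $i\in I$, have a common zero, so the algebra $\mathbb R[y_I]$ that they generate is graded. We write $[p]_k$ for the component of degree $k$. We write $p\le_Iq$ if $q-p$ is a nonnegative combination of products of the $y_i$, $i\in I$. This relation can be checked component by component, so it extends to formal power series. It also obeys (2.2).

Let $\Pi$ be the orthogonal projection onto the span of the $\nabla g_i$, $i\in I$. For $z\in F$, define

$$(\pi_zp)(x):=p\Big(z+\Pi(x-z)+\kappa\,\frac{s(x)}N(\bar x_F-z)\Big).$$

Then $\pi_z$ is an algebra homomorphism into $\mathbb R[y_I]$ that fixes $y_i$ for $i\in I$. For $j\notin I$,

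$$\pi_zy_j=y_j(z)(1-\kappa s/N)+\kappa g_j(\bar x_F)s+\sum_{i\in I}\tau_{ji}y_i,$$

where the $\tau_{ji}$ depend only on $F$. We fix the constant $\kappa>0$ so that $\kappa g_j(\bar x_F)\ge|\tau_{ji}|$ always. Then

$$\pi_zy_j\ge_Iy_j(z)(1-\kappa s/N)\quad(j\notin I),\qquad\pm\big(\pi_zy_j-y_j(z)\big)\le_ICs\quad(\text{all }j).\tag{3.3}$$

The next lemma compares a certificate for $f$ with any other expression for $f$.

LEMMA 3.1. *Let $z\in F$, $\theta\ge0$ and $f=\sum_ty^{\gamma_t}u_t$, with $\gamma_t\in\mathbb N^I$. Suppose that each $u_t$ is a nonnegative multiple of a product of at most $L$ affine functions $\phi$ with $\phi(z)\ge0$ and $\pi_z\phi\ge_I\phi(z)(1-\theta s)$. Then*

$$\sum_tu_t(z)y^{\gamma_t}\le_I(1-\theta s)^{-L}\pi_zf.\tag{3.4}$$

*If, moreover, $\pi_zf\le_IQ$ with $Q\ge_I0$, then*

$$\sum_{|\gamma_t|\le d}u_t(z)y^{\gamma_t}\le_I(1+L\theta)^d(1+s)^dQ.\tag{3.5}$$

PROOF. We have $(1-\theta s)^{-1}\ge_I1$ and $(1-\theta s)^{-1}\pi_z\phi\ge_I\phi(z)\ge0$. Multiplying and summing these inequalities gives (3.4). For (3.5), use $[(1-\theta s)^{-L}]_k\le_I(L\theta s)^k$ in the components of degree at most $d$. □

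**3.2. From high order to small cells.**

PROPOSITION 3.2. *If $\delta\ge2$, $f\in H_\delta$ and $\deg f\le d$, then $f\in H_d(\mathbb K(z,c/\sqrt\delta))$ for every $z\in\mathbb K$.*

PROOF. Let $N\ge\delta$. In Steps 1 and 2, we assume that $z$ lies in a face $F$ and that $\zeta:=y(z)$ satisfies $\zeta_j\ge1/2$ for $j\notin I=I(F)$. We write $\xi_i$ for $\xi_{\zeta,i}$.

*Step 1: one product.* Let $V:=\{v\mid|\xi_i(z+v)|\le1\ \forall i\}$, a symmetric polytope. Let $Z$ consist of the point $z+(\bar x_F-z)/N$ and the points $z+v/10$, where $v$ is a vertex of $V\cap\ker\Pi$. For $j\notin I$, put

$$\omega_j:=(y_j-\zeta_j)/\zeta_j=\theta_j\xi_j,\qquad\text{so that}\quad\theta_j\le3/\sqrt{\zeta_j}\le5.$$

It follows that $Z\subset F$. Also, $|Z|\le C$ and $|\xi_i|\le1$ on $Z$.

Consider $u=\prod_{j\notin I}y_j^{\alpha_j}$ with $|\alpha|\le N$. Put

$$A:=\sum_j\alpha_j/\zeta_j,\qquad\lambda(v):=\sum_j\alpha_j\omega_j(z+v),\qquad\Lambda:=\max_V\lambda.$$

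Expand $\log(u/u(z))=\sum_j\alpha_j\log(1+\omega_j)$ at $z$. By LP duality, the linear part is a combination of the $\xi_i$ whose coefficients have $\ell_1$-norm at most $\Lambda$. Each part of degree $2,\dots,d$ is a form in $\xi$ with coefficient norm at most $CA$. Hence the Taylor polynomial of $u$ at $z$, of any order at most $d$, can be written as

$$u(z)+\sum_{|\mu|\ge1}a_\mu\xi^\mu,\qquad\sum_\mu|a_\mu|\le Cu(z)(1+A+\Lambda)^d.$$

At the first point of $Z$, we have $y_j\ge(1-1/N)\zeta_j(1+g_j(\bar x_F)/\zeta_j)$, so $u\ge u(z)e^{cA}/4$ there. At $z+v/10$, the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ gives $u\ge u(z)e^{\lambda(v)/10-A}$.

Every $v\in V$ satisfies $\|\Pi v\|\le C/N$. Therefore $|\lambda(\Pi v)|\le CA$ and $v-\Pi v\in C(V\cap\ker\Pi)$. So $\Lambda\le CA+C\max_{V\cap\ker\Pi}\lambda$, and we obtain

$$\sum_{z'\in Z}u(z')\ge u(z)e^{c(A+\Lambda)}/4.$$

An exponential dominates a polynomial. Thus, for every $\epsilon>0$, there is $C_\epsilon$ such that

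$$\sum_\mu|a_\mu|\le C_\epsilon u(z)+\epsilon\sum_{z'\in Z}u(z').\tag{3.6}$$

*Step 2: the whole certificate.* Write $f=\sum_{\gamma\in\mathbb N^I}y^\gamma u_\gamma$, where each $u_\gamma$ is a nonnegative combination of products $u$ as above. Since $f$ equals its Taylor polynomial of order $d$ at $z$,

$$f=\sum_{|\gamma|\le d}y^\gamma\Big(u_\gamma(z)+\sum_{1\le|\mu|\le d-|\gamma|}a_{\gamma\mu}\xi^\mu\Big).\tag{3.7}$$

Put $P_{z'}:=\sum_{|\gamma|\le d}u_\gamma(z')y^\gamma$ and $W:=\sum_{\gamma,\mu}|a_{\gamma\mu}|y^\gamma$. By (3.6),

$$W\le_IC_\epsilon P_z+\epsilon\sum_{z'\in Z}P_{z'}.$$

For $z'\in Z$, (3.3) gives $\pm\pi_{z'}\xi_i\le_IC(1+s)$. So (3.7) yields $\pi_{z'}f\le_IC(1+s)^d(P_z+W)$. Lemma 3.1, applied to the original certificate with $L=N$ and $\theta=\kappa/N$, now gives

$$P_{z'}\le_IC(1+s)^{2d}(P_z+W).$$

For a small enough constant $\epsilon$, we conclude that $W\le_I(1+s)^{2d}(CP_z+W/2)$. In the component of degree $k$, the term $[W]_k/2$ can be moved to the left. Induction on $k$ then gives

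$$[W]_k\le_IC\sum_{j\le k}s^{k-j}[P_z]_j,\qquad k\le d.$$

Let $0<\eta\le1/(2m)$. On $\mathbb K(z,\eta/\sqrt N)$, we have $|\xi_i|\le2\eta$ and $0\le s\le1$. In the order defined by $H_d$ of this cell, (2.2) and (3.7) give

$$P_z-f\preceq2\eta W\preceq C\eta P_z.$$

Fix the constant $\eta$ so that $C\eta\le1$. Then $f\in H_d(\mathbb K(z,\eta/\sqrt N))$.

*Step 3: an arbitrary point $z$.* Let $D$ be a large integer constant. For one of the values $N=D^l\delta$, $0\le l\le m$, no $g_i(z)$ lies in $[1/(DN),1/N)$. Let $I:=\{i\mid g_i(z)<1/(DN)\}$.

Since $D$ is large, the face $F:=\{x\in\mathbb K\mid g_i(x)=0\ \forall i\in I\}$ is nonempty. By Hoffman's bound, it contains a point $z'$ with $\|z-z'\|\le C/(DN)$. For large $D$, we get $y_j(z')\ge1/2$ for $j\notin I$, and

$$\mathbb K\big(z,\eta/(2\sqrt N)\big)\subset\mathbb K\big(z',\eta/\sqrt N\big).$$

Step 2 applies to $z'$, and $N\le D^m\delta$. □

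**3.3. From small cells to high order.** For $\alpha\in\mathbb N^m$, let $B_\alpha:=(|\alpha|!/\alpha!)g^\alpha$. For $|\alpha|=N\le|\nu|$, let

$$\Pr(\alpha\mid\nu):=\prod_i\binom{\nu_i}{\alpha_i}\Big/\binom{|\nu|}N.$$

This is the law of the color counts $\mathbf a$ in $N$ draws, without replacement, from an urn with $\nu_i$ balls of color $i$. For every $L\ge N$,

$$\sum_{|\alpha|=N}B_\alpha=1,\qquad\sum_{|\alpha|=N}\alpha_iB_\alpha=y_i,\qquad\sum_{|\nu|=L}\Pr(\alpha\mid\nu)B_\nu=B_\alpha.\tag{3.8}$$

By Hoeffding (1963, Theorem 4), the expectation of a convex function of $\mathbf a_i$ is at most its value for the binomial variable $X$ obtained by drawing with replacement. Also, $\mathbb E(X-\mathbb EX)^{2l}\le C_l(1+\mathbb EX)^l$. With (3.1), this gives

$$\mathbb E\,\Delta(\mathbf a,N\nu/|\nu|)^l\le C_l\qquad\text{for every }l,\tag{3.9}$$

uniformly in $N$ and $\nu$.

PROPOSITION 3.3. *There are constants $R$ and $C$ with the following property. If $N\ge C$, $\deg f\le d$, and $f\in H_d(\mathbb K(z,R/\sqrt N))$ for every $z\in\mathbb K$, then*

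$$f+\|f\|e^{-N/C}\in H_{(33d+2)N}.$$

*For a simplex with $m=n+1$, $f$ itself lies in this cone.*

PROOF. Put $k:=33d$. The symbol $\preceq$ refers to $H_{(k+1)N+6d}$, and $\alpha,\alpha',\mu$ denote multi-indices with sum $N$. Until $R$ is fixed in Step 4, the constants do not depend on it.

*Step 1: base points.* Call $\alpha$ *good* if the face

$$F_\alpha:=\{x\in\mathbb K\mid g_i(x)=0\text{ whenever }\alpha_i<d\}$$

is nonempty. Otherwise, call $\alpha$ *bad* and put $F_\alpha:=\mathbb K$ instead. Define

$$T_\alpha:=1+\min_{x\in\mathbb R^n}\max_i|\xi_{\alpha,i}(x)|.$$

By LP duality, the constant $T_\alpha-1$ is identically equal to a combination of the $\xi_{\alpha,i}$ with coefficient norm at most one. From this and (3.1),

$$T_\alpha\in2\mathcal B_1(\alpha),\qquad T_{\alpha'}\le2\Delta(\alpha,\alpha')^2T_\alpha.\tag{3.10}$$

At a minimizer $x$, we have $y_i(x)\ge\alpha_i-T_\alpha(1+\sqrt{\alpha_i})\ge-2T_\alpha^2$ for all $i$. We also have $y_i(x)\le CT_\alpha$ when $\alpha_i<d$. Hoffman's bound gives $x'\in F_\alpha$ with $\|x'-x\|\le CT_\alpha^2/N$.

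Set $z_\alpha:=x'+(\bar x_{F_\alpha}-x')/N$ and $\zeta_\alpha:=y(z_\alpha)$. Then

$$\Delta(\alpha,\zeta_\alpha)\le CT_\alpha^2,\qquad\zeta_{\alpha,j}\ge c\quad\text{for }j\notin I(F_\alpha).\tag{3.11}$$

*Step 2: local certificates.* Let $R\ge1$. Up to a positive factor, each constraint of $\mathbb K(z_\alpha,R/\sqrt N)$ is either $y_i$ or $1+\theta\xi_{\zeta_\alpha,i}$ with $|\theta|\le2/R$. So the hypothesis gives

$$f=\sum_tw_ty^{\gamma_t}v_t,\qquad w_t>0,\quad|\gamma_t|\le d,\quad v_t-1\in(C/R)\mathcal B_d(\zeta_\alpha),\tag{3.12}$$

where $v_t$ is a product of at most $d-|\gamma_t|$ factors of the second kind. Put

$$P_\alpha:=\sum_tw_ty^{\gamma_t},\qquad S:=\sum_\alpha B_\alpha P_\alpha\succeq0.$$

At the point $z_\alpha+(\bar x_{\mathbb K}-z_\alpha)/N$, all $y_i\ge c$, and all $v_t\ge1/2$ once $R$ is large. Evaluating (3.12) there shows that $\sum_tw_t\le C\|f\|$. Hence

$$CN^d\|f\|-P_\alpha\in H_d.\tag{3.13}$$

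*Step 3: comparison of local certificates.* Let $|\nu|=(k+1)N$ and $\bar\nu:=\nu/(k+1)$. Write $\nu'\sim\nu$ if $\nu'\in\mathbb N^m$ and $\|\nu'-\nu\|_1\le5d$. Put

$$W_\nu:=\sum_{\nu'\sim\nu}B_{\nu'}\sum_{\alpha'}\Pr(\alpha'\mid\nu')P_{\alpha'}.$$

By (3.8), $\sum_\nu W_\nu\preceq CS$. We claim that for every good $\alpha\le\nu$,

$$B_\nu P_\alpha\preceq C\big(T_\alpha\Delta(\alpha,\bar\nu)\big)^{28d}W_\nu.\tag{3.14}$$

Fix any $\alpha'$, and write $z=z_\alpha$, $I=I(F_\alpha)$, $\zeta=\zeta_\alpha$ and $\zeta'=\zeta_{\alpha'}$. Let $\hat P_\alpha$ and $\hat P_{\alpha'}$ be obtained from the sums defining $P_\alpha$ and $P_{\alpha'}$ by replacing $y_j$ with $\zeta_j$ for $j\notin I$.

Apply $\pi_z$ to the certificate (3.12) for $\alpha'$. By (3.2), (3.3) and (3.11),

$$\pi_zf\le_IC\Delta(\zeta,\zeta')^{2d}(1+s)^{2d}\hat P_{\alpha'}.$$

The certificate for $\alpha$ satisfies the hypotheses of Lemma 3.1 with $L=d$ and $\theta=C$. Therefore

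$$\hat P_\alpha\le_IC\Delta(\zeta,\zeta')^{2d}(1+s)^{3d}\hat P_{\alpha'}.\tag{3.15}$$

Let $\Lambda:=\Delta(\zeta,\bar\nu)$. For $\nu'\sim\nu$, we have

$$y_jB_{\nu'}=\frac{N(\nu'_j+1)}{|\nu'|+1}B_{\nu'+e_j}.$$

By (3.1), the coefficient lies between $c\Lambda^{-2}(1+\zeta_j)$ and $C\Lambda^2(1+\zeta_j)$. So each of the following replacements costs a factor of at most $C\Lambda^2$:

- $y_jB_{\nu'}$ by $\zeta_jB_{\nu'+e_j}$, for $j\notin I$;
- $y_iB_{\nu'}$ by $B_{\nu'+e_i}$, for $i\in I$;
- $\zeta_jB_{\nu'+e_j}$ by $y_jB_{\nu'}$, for $j\notin I$.

Start from $B_\nu P_\alpha$. In each term, use the first replacement at most $d$ times, to reach $\hat P_\alpha$. Apply (3.15). Use the second replacement at most $3d$ times, to remove $(1+s)^{3d}$. Finally, use the third at most $d$ times, to reach $P_{\alpha'}$. This last step is possible because $\nu_j\ge\alpha_j\ge d$ for $j\notin I$. We obtain

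$$B_\nu P_\alpha\preceq C\Delta(\zeta,\zeta')^{2d}\Lambda^{10d}\sum_{\nu'\sim\nu}B_{\nu'}P_{\alpha'}.\tag{3.16}$$

Now draw $\alpha'$ from $\Pr(\cdot\mid\nu^-)$, where $\nu_i^-:=(\nu_i-5d)_+$. For $\nu'\sim\nu$, we have $\nu'\ge\nu^-$, $|\nu'|-|\nu^-|\le C$ and $|\nu^-|\ge2N$. Hence

$$\Pr(\alpha'\mid\nu^-)\le C\Pr(\alpha'\mid\nu').$$

The mean of $\alpha'$ is within $C$ of $\bar\nu$. So by (3.9), $\Delta(\alpha',\bar\nu)\le C$ with probability at least $1/2$. On this event, (3.10) and (3.11) give

$$\Lambda\le CT_\alpha^2\Delta(\alpha,\bar\nu),\qquad\Delta(\zeta,\zeta')\le CT_\alpha^4\Delta(\alpha,\bar\nu)^5.$$

Averaging (3.16) over this event proves (3.14).

*Step 4: gluing.* In (3.12), the relations (3.2), (3.11) and (3.10) give

$$v_t-1\in(C/R)T_\alpha^{4d}\mathcal B_d(\alpha)\subset(C/R)T_\alpha^{-28d}\mathcal B_k(\alpha).$$

For the last inclusion, multiply by the constant $T_\alpha^{32d}\in C\mathcal B_{32d}(\alpha)$.

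Let $\Omega_\alpha:=\sum_\mu\Delta(\alpha,\mu)^2B_\mu$. By (3.1) and (3.8), both $\Omega_\alpha\pm1$ and $\Omega_\alpha\pm\xi_{\alpha,i}$ lie in $H_N$. By (2.2), $\Omega_\alpha^k\pm p\in H_{kN}$ for every $p\in\mathcal B_k(\alpha)$. Since $f=\sum_\alpha B_\alpha f$, it follows that

$$S-f\preceq\frac CR\sum_\alpha T_\alpha^{-28d}\,\Omega_\alpha^kB_\alpha P_\alpha.\tag{3.17}$$

Split the urn $\nu$ uniformly at random into groups $\mathbf a^0,\dots,\mathbf a^k$ of $N$ balls each. Expanding the product gives

$$\Omega_\alpha^kB_\alpha=\sum_{|\nu|=(k+1)N}B_\nu\,\mathbb E_\nu\Big[\mathbf 1_{\{\mathbf a^0=\alpha\}}\prod_{l=1}^k\Delta(\mathbf a^0,\mathbf a^l)^2\Big].$$

By (3.14), (3.9) and Hölder's inequality, the good indices contribute to (3.17) at most

$$\frac CR\sum_\nu W_\nu\,\mathbb E_\nu\Big[\Delta(\mathbf a^0,\bar\nu)^{28d}\prod_{l=1}^k\Delta(\mathbf a^0,\mathbf a^l)^2\Big]\preceq\frac CRS.$$

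Fix $R$ so large that this last $C/R$ is at most one.

Since $4N-\Omega_\alpha\in H_N$, (3.13) shows that the bad indices contribute at most $CN^{k+d}\|f\|\sum_{\alpha\text{ bad}}B_\alpha$. Group them according to the set $\{i\mid\alpha_i<d\}$. The sum $\sigma$ of the $g_i$ over such a set satisfies $c\le\sigma\le1$ on $\mathbb K$. So the sum of the $B_\alpha$ in that group is

$$\preceq2^{md}(1-\sigma/2)^N\preceq2^{md}(1-c/2)^N.$$

Altogether, $S-f\preceq S+\|f\|e^{-N/C}$ for large $N$, as required. For a simplex with $m=n+1$, no index is bad once $N\ge md$. □

PROOF OF THEOREM 2.1. For the second inequality, apply Proposition 3.2 to $g_0-\rho_\delta$. For the first, take $N=\lfloor\delta/(33d+2)\rfloor$ and apply Proposition 3.3 to $f=g_0-\beta(R/\sqrt N)$. Here $\|f\|\le C\|g_0\|$, because $\rho_d\le\beta\le p^*$. □

**4. Rates of convergence.** From now on, constants may depend on $g_0$, and $M$ denotes a sufficiently large integer. We write $\epsilon_\delta:=p^*-\rho_\delta$ and $f:=g_0-p^*$. We use §3.1 with $N=1$, so that $y=g$. Unless stated otherwise, $\preceq$ refers to $H$. Note that $0\preceq g_i\preceq1$.

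**4.1. When branching is exact.** Suppose that $\beta(h)=p^*$ for some $h>0$, and that $f\ne0$. Let $I(z)$ be the set of constraints active at $z$. Each constraint of $\mathbb K(z,h)$ is either positive at $z$ or equal to some $g_i$ with $i\in I(z)$. So a certificate on this cell reads

$$f=\sum_{\gamma\in E}g^\gamma u_\gamma,\qquad E\subset\{\gamma\in\mathbb N^{I(z)}\mid|\gamma|\le d\},\tag{4.1}$$

where each $u_\gamma$ is a nonempty positive combination of products of affine functions that are positive at $z$.

Let $\mathcal E$ be the finite family of all sets $E$ that arise from such certificates, as $z$ ranges over $\mathbb K$. Put

$$P_E:=\sum_{\gamma\in E}g^\gamma,\qquad\Gamma_E:=\{\alpha\in\mathbb N^m\mid g^\alpha\preceq MP_E\text{ for some }M\},\qquad\Gamma:=\bigcap_{E\in\mathcal E}\Gamma_E.$$

The sets $\Gamma_E$ and $\Gamma$ are upward closed, so each has finitely many minimal elements.

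For a face $F$ with $I=I(F)$, write $\gamma_I$ for the restriction of $\gamma$ to $I$, and put $P_{E,F}:=\sum_{\gamma\in E}g^{\gamma_I}$. By (4.1), for any $z'\in F$ and $E\in\mathcal E$,

$$\pi_{z'}f\le_IM(1+s)^MP_{E,F}.\tag{4.2}$$

We say that $\alpha$ *passes the test* $(E,F)$ if $g^{\alpha_I}\le_IM(1+s)^MP_{E,F}$ for some $M$. The *order* of the test is $k=|\alpha_I|$. The test is a linear program, because it is equivalent to $g^{\alpha_I}\le_IM[(1+s)^kP_{E,F}]_k$ for some $M$.

Let $\Gamma^{(l)}$ be the set of $\alpha$ that fail no test of order at most $l$. Let $J$ and $J^{(l)}$ be the ideals generated by the $g^\alpha$ with $\alpha\in\Gamma$ and $\alpha\in\Gamma^{(l)}$, respectively.

LEMMA 4.1. *Under these assumptions:*

(a) *If $f\in J$, then $f\in H$.*

(b) *$\Gamma^{(l)}\subset\Gamma$ for all large $l$.*

(c) *If $f\notin J^{(l)}$ for some $l$, then $\epsilon_\delta\ge e^{-C\delta}$ for all $\delta\ge d$.*

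PROOF. (a) Let $E$ arise at $z$, and put $t_z:=\prod_{j\notin I(z)}g_j^d$. We first show that $t_zg^\gamma\in J$ for every $\gamma\in E$.

Let $E'$ arise at $z'$. Take $z''$ in the relative interior of the segment $[z,z']$, so close to $z$ that all affine factors in the $u_\gamma$ remain positive. Then $I(z'')=I:=I(z)\cap I(z')$. Every affine function positive at $z''$ satisfies the hypothesis of Lemma 3.1 for large $\theta$. That lemma and (4.2) give

$$g^{\gamma_I}\le_IM(1+s)^M\sum_{\gamma'\in E'}g^{\gamma'_I}.$$

Multiply by $t_z$, which contains $g_j^d$ for every $j\in I(z')\setminus I$. We get $t_zg^\gamma\preceq MP_{E'}$. Since $E'$ is arbitrary, $t_zg^\gamma\in J$.

Let $G$ be the sum of the $g^\alpha$ over the minimal elements of $\Gamma$. By (2.2), every $p\in J$ satisfies $\pm p\preceq MG$ for some $M$. We may therefore use the pure state criterion (Effros et al. 1980; Burgdorf et al. 2012, Theorem 2.5 and Proposition 4.1). It states that $f\in H$, provided that $\varphi(f)>0$ for every linear map $\varphi:J\to\mathbb R$ with the following properties:

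- $\varphi\ge0$ on $J\cap H$, and $\varphi(G)=1$;
- there is $z\in\mathbb K$ such that $\varphi(pq)=p(z)\varphi(q)$ for all $p\in\mathbb R[x]$ and $q\in J$.

Given such $\varphi$ and $z$, use (4.1) at $z$ to write

$$t_z(z)\varphi(f)=\sum_{\gamma\in E}u_\gamma(z)\varphi(t_zg^\gamma).$$

All the terms are nonnegative. They are not all zero, because $t_zG\preceq Mt_zP_E$ and $\varphi(t_zG)=t_z(z)>0$. Hence $\varphi(f)>0$.

(b) Let $D\ge d$ bound the entries of the minimal elements of all the $\Gamma_E$. Thus membership of $\alpha$ in $\Gamma_E$ depends only on the numbers $\min(\alpha_i,D)$.

Suppose that $\alpha\notin\Gamma_E$. Choose a maximal set $U\subset\{1,\dots,m\}$ such that $\alpha':=\alpha+D\mathbf 1_U\notin\Gamma_E$. Let $I$ be its complement, and let $s=\sum_{i\in I}g_i$. By maximality, $\alpha_i<D$ and $g^{\alpha'}g_i^D\preceq MP_E$ for every $i\in I$. If $I\ne\varnothing$, it follows that

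$$g^{\alpha'}s^{mD}\preceq MP_E.$$

Suppose that $I$ is not of the form $I(F)$. Then either $1\le Ms$ on $\mathbb K$, or $g_j\le Ms$ on $\mathbb K$ for some $j\in U$. In both cases, the last display implies $\alpha'\in\Gamma_E$, a contradiction. So $I=I(F)$ for a nonempty face $F$.

If $\alpha$ passed the test $(E,F)$, multiplication by $\prod_{j\in U}g_j^D$ would again give $\alpha'\in\Gamma_E$. Hence $\alpha$ fails a test of order at most $mD$.

(c) Write $f+\epsilon_\delta=\sum_{|\alpha|\le\delta}b_\alpha g^\alpha$ with $b_\alpha\ge0$. Suppose that $\alpha$ fails a test $(E,F)$ of order $k\le l$.

By Farkas' lemma, there is a linear functional $\ell$ on the component of degree $k$ of $\mathbb R[g_I]$ that is nonnegative on products, vanishes on $[s^jP_{E,F}]_k$ for all $j$, and has $\ell(g^{\alpha_I})=1$. Finitely many such functionals serve for all $\alpha\notin\Gamma^{(l)}$.

By (3.4) at $\bar x_F$ and (4.2),

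$$b_\alpha\prod_{j\notin I}g_j(\bar x_F)^{\alpha_j}\,g^{\alpha_I}\le_I(1-\kappa s)^{-\delta}\big(\epsilon_\delta+M(1+s)^MP_{E,F}\big).$$

Applying $\ell$ to the component of degree $k$ gives $b_\alpha c^\delta\le\epsilon_\delta(\kappa\delta)^k\ell(s^k)$. Thus $b_\alpha\le C^\delta\epsilon_\delta$ for every $\alpha\notin\Gamma^{(l)}$.

By Krull's intersection theorem, $f\notin J^{(l)}+\mathfrak m^r$ for some maximal ideal $\mathfrak m$ and some $r$. The quotient by this ideal is a finite-dimensional real algebra. Give it a submultiplicative norm $|\cdot|$. Then

$$0<|f|\le\epsilon_\delta|1|+\sum_{\alpha\notin\Gamma^{(l)}}b_\alpha|g^\alpha|\le C^\delta\epsilon_\delta.\qquad\square$$

**4.2. The three regimes.**

THEOREM 4.2. *Consider $\mathbb P$ in (1.1), with affine constraints defining a polytope with nonempty interior. Exactly one of the following holds, for some $c,C>0$ and all large $\delta$:*

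(a) $\rho_\delta=p^*$;

(b) $e^{-C\delta}\le p^*-\rho_\delta\le e^{-c\delta}$;

(c) *$c\,\delta^{-q}\le p^*-\rho_\delta\le C\delta^{-q}$, for a rational number $q\ge1$.*

*Case (c) occurs if and only if $\beta(h)<p^*$ for all $h>0$. For rational data, there is an algorithm that determines the case and, in case (c), computes $q$.*

PROOF. We may assume that $g_0$ is not constant. A cell of radius $h$ has diameter $O(h)$. Let $\phi$ be the affine Taylor polynomial of $g_0$ at its center. By (2.2), $\pm(g_0-\phi)\preceq Ch^2$ in the order defined by $H_d$ of the cell. Since $\phi\ge p^*-Ch^2$ on the cell,

$$0\le p^*-\beta(h)\le Ch^2.\tag{4.3}$$

The condition $\beta(h)\ge\lambda$ says that, for every $z\in\mathbb K$, a linear system of fixed size is feasible. Its coefficients are semi-algebraic in $(z,h,\lambda)$. By the Tarski–Seidenberg theorem, $\beta$ is semi-algebraic (see Basu et al. 2006 for this and the algorithmic facts below). By Puiseux expansion, either $\beta(h)=p^*$ for small $h$, or

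$$p^*-\beta(h)\sim ah^{2q}\qquad(h\downarrow0)$$

with $a>0$ and $q$ rational. In the latter case, (4.3) gives $q\ge1$, and Theorem 2.1 gives (c).

In the former case, Theorem 2.1 gives $\epsilon_\delta\le e^{-c\delta}$ for large $\delta$. If $f\in H$, then (a) holds. If $f\notin H$, parts (a) and (b) of Lemma 4.1 show that $f\notin J^{(l)}$ for large $l$. Part (c) of the lemma then gives case (b).

Now let the data be rational, so that $p^*$ is algebraic. Quantifier elimination decides whether $\beta(h)=p^*$ for some $h>0$. If not, it yields a nonzero polynomial equation for $p^*-\beta(h)$. The Newton polygon leaves finitely many candidates for $q$, and each can be checked by a first-order sentence.

Otherwise, find a rational $h$ with $\beta(h)=p^*$, and compute $\mathcal E$ by quantifier elimination. Membership in $\Gamma^{(l)}$ is decidable and depends only on the numbers $\min(\alpha_i,l+1)$. So we can list generators of $J^{(l)}$ and test whether $f\in J^{(l)}$. Search in parallel for a $\delta$ with $\rho_\delta=p^*$ and for an $l$ with $f\notin J^{(l)}$. By Lemma 4.1, exactly one of the two searches terminates. □

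The lemma also yields an exactness criterion. For nonconstant $g_0$, some LP relaxation is exact if and only if $\beta(h)=p^*$ for some $h>0$ and $g_0-p^*$ lies in the associated ideal $J$.

EXAMPLE 4.3. Every rational exponent $q\ge1$ occurs. On $\mathbb K=[0,1]\times[-1,1]$, take

$$g_0=x_1^a(x_2^2+x_1^b),\qquad a\ge0,\quad b\ge2,\quad d=a+b,$$

so that $p^*=0$. A cell of radius $h$ is a rectangle on which $x_1\in[l,u]$, with $u\le2l+Ch^2$. By (4.3) applied to $x_2^2$, we have

$$g_0\succeq x_1^a(l^b-Ch^2)$$

in the order defined by $H_d$ of the cell. Either $l^b\ge Ch^2$, or $u=O(h^{2/b})$. So $\beta(h)\ge-Ch^{2+2a/b}$.

Conversely, let $z=(\theta h^{2/b},0)$, with $\theta>0$ small. The cell at $z$ contains the segment $\{z_1\}\times[-ch,ch]$. By scaling, the relaxation of order $d$ for $x_2^2$ on $[-ch,ch]$ has value $-c'h^2$. Here $c'>0$, because the minimizer is interior. Restricting a certificate to the segment gives

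$$\beta(h)\le z_1^a(\theta^b-c')h^2.$$

Hence $p^*-\rho_\delta=\Theta(\delta^{-1-a/b})$.

EXAMPLE 4.4. Geometric convergence occurs. Let $\mathbb K$ be the truncated pyramid defined, before rescaling, by

$$g_1=x_3-x_1,\quad g_2=x_3-x_2,\quad g_3=x_3+x_1,\quad g_4=x_3+x_2,\quad g_5=x_3-1,\quad g_6=2-x_3.$$

Take $g_0=(g_1+g_2)(g_3+g_4)+2(x_1-x_2)$. Then

$$x_3g_0=g_5(g_1+g_2)(g_3+g_4)+g_1g_3+2g_2g_3+g_2g_4\in H.$$

So $g_0\ge0$ on $\mathbb K$. It vanishes on the edges $g_1=g_2=0$ and $g_3=g_4=0$, and thus $p^*=0$.

In a certificate for $g_0$, every product would contain one of $g_1,g_2$ and one of $g_3,g_4$. It would therefore vanish to second order at the origin. But $\nabla g_0(0)\ne0$, so no relaxation is exact.

On the other hand, $w:=g_6/2$ satisfies $0\le w\le1/2$ on $\mathbb K$, and

$$g_0=\tfrac12x_3g_0(1+w+\dots+w^{l-1})+w^lg_0.$$

This gives $\epsilon_\delta=O(2^{-\delta})$, so we are in case (b). Branching is exact here and raising the order is not, because of the infeasible apex of the pyramid. In particular, the exponential term in (2.4) is needed.

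The example has $(1+g_5)g_0\in H$ and $g_0\notin H$. This conflicts with the order unit cancellation property stated for polytopes in Handelman (2010), as we read it. We do not use that statement.

EXAMPLE 4.5. The constraints must be affine. Minimize $x$ subject to $1\pm x\ge0$ and $-x^2\ge0$. The identity

$$1+\delta x=(1+x)^\delta+(-x^2)\sum_{j=0}^{\delta-2}(\delta-1-j)(1+x)^j$$

gives $\rho_\delta\ge-1/\delta$. Now consider the cell described by $h\pm x\ge0$ and $0\le-x^2\le h^2$. By scaling, a relaxation of fixed order has value $-c'h$ on it. Here $c'>0$, since a certificate with $c'=0$ would make $x$ divisible by $x^2$. So order $\delta$ does much better than cells of radius $\delta^{-1/2}$.

**5. Conclusion.** On a fixed polytope and for objectives of bounded degree, the LP relaxation of order $\delta$ behaves like a fixed-order relaxation on cells of radius about $\delta^{-1/2}$. Branching loses nothing, and its advantage over the hierarchy, measured on the worst cell, is at most a constant factor in the radius and an exponentially small term. Since the fixed-order bound is semi-algebraic, this comparison leads to the rate of convergence of every individual problem. Our constants depend on the polytope and the degree, and we have not estimated their growth with the dimension. Whether a similar comparison holds for nonlinear constraints under a constraint qualification is left open.
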